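\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Entanglement and quantum discord have\\computable faithful additive measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct an entanglement measure with the standard properties of squashed entanglement. It is faithful, additive, monogamous, convex, asymptotically continuous, monotone under local operations and classical communication, and equal to the entanglement entropy on pure states. While no algorithm is known for squashed entanglement, the new measure of an $m\times n$ state can be computed to additive error $\epsilon$ in time $\mathrm{poly}(mn/\epsilon)\exp(O(\log m\log n/\epsilon))$. It is NP-hard to compute at inverse-polynomial error. We also construct a new measure of quantum discord that can be computed in time $\mathrm{poly}(mn/\epsilon)$. It vanishes exactly on quantum-classical states, and it is additive, asymptotically continuous, and monotone under channels on the unmeasured subsystem. The two measures are lower bounds on squashed entanglement and regularized quantum discord, respectively. As a by-product, we determine which maximally correlated states are asymptotically reversible under positive-partial-transpose (PPT) channels.
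\end{abstract}

\section{Introduction}

Much is asked of an entanglement measure. It should be convex, should not increase under local operations and classical communication (LOCC), and should reduce to the entanglement entropy on pure states. To be useful for many copies, it should be additive and asymptotically continuous. Ideally it is also monogamous and faithful (zero exactly on separable states). Squashed entanglement $E_{sq}$ \cite{CW04} owes its special status to having all these properties \cite{AF04,BCY11,KW04}. Conditional entanglement of mutual information \cite{YHW08} and the recent regularized measure of Guo, Yao and Zhou are additive and faithful, but neither is monogamous \cite{GYZ26}. Similar requirements have been discussed \cite{ABC16} for quantum discord \cite{HV01,OZ01}, with quantum-classical states in place of separable ones.

One would also like to evaluate the measure. Huang \cite{Hua14} showed that quantum discord, squashed entanglement and several other measures are NP-hard to compute at inverse-polynomial error. He pointed out that no bound is known on the size of a nearly optimal extension in the definition of $E_{sq}$, and he asked whether a moderate error, or another measure of quantum correlation, makes discord tractable. It is now known that the infimum defining $E_{sq}$ need not be attained in any finite dimension \cite{AS26}. The semidefinite lower bounds of \cite{FF22} are not known to converge to $E_{sq}$, and no algorithm of any running time is known to approximate it. Entanglement cost, and with it regularized discord, is neither additive nor computable \cite{Mar26}. There are computable additive measures based on the partial transpose, such as the logarithmic negativity \cite{VW02}, the exact PPT entanglement cost \cite{LMR25,MSL26} and the regularized Rains bound (see \cite{Lam26}). All of them vanish on some entangled states. For discord, faithful quantifiers are available from semidefinite programming \cite{Pia16}, but we know of none that is also additive and asymptotically continuous.

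We show that the desired properties are compatible with computability. We define the \emph{chessboard entanglement} $E_{ch}$, which has every property listed above and can be computed to constant additive error in quasi-polynomial time (theorem \ref{ent}). We then define a faithful, additive and asymptotically continuous measure of discord that can be computed to inverse-polynomial error in polynomial time (theorem \ref{disc}). No such algorithm exists for $E_{ch}$ or for the original discord unless P${}={}$NP. Both quantities are new measures. They bound $E_{sq}$ and regularized discord from below, and we do not compute these two themselves. As an application, we show that a maximally correlated state is reversible under PPT channels only if it is already reversible under LOCC (corollary \ref{irr}).

The construction has two steps. The first is a multiplicative norm on bipartite operators, given by the partition function per site of a two-dimensional tensor network. It uses the chessboard estimate of statistical mechanics \cite{FILS78} (see \cite{CL17} for the related graph norms) and Baxter's variational principle \cite{Bax78}. The second step interpolates between this norm and the operator norm, and differentiates at the endpoint. Differentiating the three-line theorem is a familiar source of entropy inequalities \cite{SBT17}. The closest earlier works are those of Lami \cite{Lam26}, who used it to bound PPT distillation by $E_{sq}$, and of Guo, Yao and Zhou \cite{GYZ26}, who obtained an additive measure from a different multiplicative quantity involving complex conjugation.

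\section{A multiplicative norm from a two-dimensional tensor network}

All Hilbert spaces are finite-dimensional and have fixed bases. A bipartite system $A|B$ has dimension $m\times n$, and $d=\max\{2,mn\}$. Logarithms are natural. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, $\bar X$ for the entrywise conjugate, and $\re X=(X+X^\dag)/2$. The dual of a norm $\nu$ is $\nu^*(X)=\max_{\nu(W)\le1}|\tr(XW)|$. The set of separable states is $\mathcal S$.

Write an operator on $AB$ as $W=\sum_{a,a'}|a\rangle\langle a'|\otimes W_{aa'}$, and let $W^\sharp=\sum_{a,a'}|a\rangle\langle a'|\otimes W_{aa'}^\dag$. For even $l$, define the row operator on $A^{\otimes l}$ by
\begin{equation}
T(W_1,\ldots,W_l)=\tr_B\big[(W_1)_{A_1B}(W_2^\sharp)_{A_2B}(W_3)_{A_3B}\cdots(W_l^\sharp)_{A_lB}\big].
\end{equation}
Put $T_l(W)=T(W,\ldots,W)$. Its entries are $\tr(W_{a_1a_1'}W_{a_2a_2'}^\dag\cdots W_{a_la_l'}^\dag)$. For even $k$, define
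\begin{equation}
\mu_k(W)=\|T_k(W)\|_k^{1/k},\qquad\mu(W)=\lim_{k\to\infty}\mu_k(W).
\end{equation}
We call $\mu$ the chessboard norm.

\begin{lemma}[properties of the chessboard norm]\label{norm}
(a) $\mu_k$ and $\mu$ are norms, unchanged by exchanging $A$ and $B$. They satisfy $\mu(1)=1$ and
\begin{equation}
d^{-1}\|W\|\le\mu(W)\le\mu_k(W)\le d\|W\|,\quad\mu_k(W)\le d^{1/k}\mu(W),\quad\mu(W)=\lim_{l\to\infty}\|T_l(W)\|^{1/l}.
\end{equation}

(b) $\mu(W\otimes V)=\mu(W)\mu(V)$ and $\mu^*(X\otimes Y)\le\mu^*(X)\mu^*(Y)$ across the cut $AA'|BB'$.

(c) $\mu$ does not increase under a unital completely positive map on either subsystem. Also $\mu(\sum_iW_i\otimes|i\rangle\langle i|)\le\max_i\mu(W_i)$, whichever party holds the register $i$.

(d) $\mu(W_{AB}V_{AC})\le\mu(W)\mu(V)$ across the cut $A|BC$.

(e) For any two families $\{X_a\},\{Y_a\}$ of possibly rectangular matrices,
\begin{equation}
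\Big\|\sum_{a,a'}X_a\otimes W_{aa'}\otimes Y_{a'}\Big\|\le\mu(W)\Big\|\sum_aX_a\otimes\bar X_a\Big\|^{1/2}\Big\|\sum_aY_a\otimes\bar Y_a\Big\|^{1/2}.
\end{equation}

(f) If $\{M_i\}$ is a positive-operator valued measure (POVM) on $A$ and the operators $K_i$ on $B$ are normal, then $\mu(\sum_iM_i\otimes K_i)^2\le\max_{\sigma\in\mathcal S}\tr(\sigma\sum_iM_i\otimes K_i^\dag K_i)$.
\end{lemma}

\begin{proof}
Take a $k\times l$ array $(W_{ij})$ of operators with $k,l$ even. Let $T^{(i)}=T(W_{i1},\ldots,W_{il})$ and
\begin{equation}
Z=\tr\big(T^{(1)}T^{(2)\dag}T^{(3)}\cdots T^{(k)\dag}\big)=\sum_{a,b}\prod_{i,j}\langle a_{i_0j}b_{ij_0}|W_{ij}|a_{i_1j}b_{ij_1}\rangle^{(*)}.
\end{equation}
The indices are periodic. Here $i_0$ and $i_1$ are the even and odd elements of $\{i-1,i\}$, likewise for $j$, and $(*)$ means complex conjugation when $i+j$ is odd. The last expression is invariant under exchanging $A$ with $B$ and transposing the array. For the constant array $W$, put
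\begin{equation}
\mu_{k,l}(W)=Z^{1/(kl)}=\|T_l(W)\|_k^{1/l}=\|T'_k(W)\|_l^{1/k},
\end{equation}
where $T'$ is defined like $T$ with $A$ and $B$ exchanged. Comparing Schatten norms in dimension $m^l$ gives $\mu_{k',l}\le\mu_{k,l}\le m^{1/k}\mu_{k',l}$ for $k\le k'$, and similarly in the second index. Hence $\mu_{k'}\le\mu_k\le d^{1/k}\mu_{k'}$. So the limit $\mu$ exists and $\mu\le\mu_k\le d^{1/k}\mu$. The last formula in (a) follows from $\|T_l\|\le\|T_l\|_l\le m\|T_l\|$.

(e) Let $M$ be the operator on the left. Define vectors $x,y$ by $x_{a_1\cdots a_l}=\tr(X_{a_1}X_{a_2}^\dag\cdots X_{a_l}^\dag)$, and likewise for $y$. Expanding the traces gives
\begin{equation}
\|M\|_l^l=x^TT_l(W)y,\qquad\|x\|^2=\Big\|\sum_aX_a\otimes\bar X_a\Big\|_l^l,\qquad\|y\|^2=\Big\|\sum_aY_a\otimes\bar Y_a\Big\|_l^l.
\end{equation}
Bound the first expression by $\|T_l(W)\|\|x\|\|y\|$, take the $l$th root, and let $l\to\infty$.

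(a), (b) Scalar $X_a,Y_a$ in (e) give $\mu(W)\ge\max\|W_{aa'}\|\ge\|W\|/m$. The Cauchy--Schwarz inequality gives $\mu_k(W)\le\mu_2(W)\le\|W\|_2\le d\|W\|$. Since $T_l(1)=n\cdot1$, we have $\mu(1)=1$.

H\"older's inequality gives $|Z|\le\prod_i\|T^{(i)}\|_k$. Now $\|T^{(i)}\|_k^k$ is the value of $Z$ for the array all of whose rows equal row $i$. Applying H\"older's inequality to the columns of that array yields the chessboard estimate
\begin{equation}
|Z|\le\prod_{i,j}\mu_{k,l}(W_{ij}).
\end{equation}
Take $k=l$. Define $X_V$ by letting $\tr(X_VW)$ be the value of $Z$ with $W$ at site $(1,1)$ and $V$ at every other site. Then $\mu_k(W)=\max_{\mu_k(V)\le1}|\tr(X_VW)|$, the maximum being attained at $V=W/\mu_k(W)$. Thus $\mu_k$ is a norm, and the unit ball of $\mu_k^*$ is the closed absolutely convex hull of these $X_V$. Since $Z$ factorizes over tensor products, $\mu_k$ is multiplicative and $X_{V\otimes V'}=X_V\otimes X_{V'}$. This proves (b) for $\mu_k$, and both conclusions pass to the limit.

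(c), (d) Use $\mu=\lim\|T_l\|^{1/l}$ and the identities
\begin{gather}
T_l((\Lambda\otimes\mathrm{id})W)=(\Lambda\otimes\bar\Lambda)^{\otimes l/2}(T_l(W)),\qquad T_l(W_{AB}V_{AC})=T_l(W)T_l(V),\\
T_l\Big(\sum_iW_i\otimes|i\rangle\langle i|_{B'}\Big)=\sum_iT_l(W_i).
\end{gather}
Here $\bar\Lambda(X)=\overline{\Lambda(\bar X)}$ is again unital and completely positive. The statements for the other party follow by symmetry.

(f) Let $s$ be the maximum on the right and $W=\sum_iM_i\otimes K_i$. Then $T_l(W)=\sum_{\mathbf i}M_{\mathbf i}\tr K_{\mathbf i}$, where $M_{\mathbf i}=M_{i_1}\otimes\bar M_{i_2}\otimes\cdots\otimes\bar M_{i_l}$ is a POVM and $K_{\mathbf i}=K_{i_1}K_{i_2}^\dag\cdots K_{i_l}^\dag$. The Kadison--Schwarz inequality gives
\begin{equation}
T_l(W)^\dag T_l(W)\le n\sum_{\mathbf i}M_{\mathbf i}\|K_{\mathbf i}\|_2^2.
\end{equation}
Measure an arbitrary state of $A^{\otimes l}$ site by site, and let $P_j$ be the product of the first $j$ factors of $K_{\mathbf i}$. Given the first $j$ outcomes, the next one has distribution $\tr(\alpha M_i)$ for some state $\alpha$. By normality, the conditional expectation of $\|P_{j+1}\|_2^2$ is $\sum_i\tr(\alpha M_i)\tr(P_j^\dag P_jK_i^\dag K_i)\le s\|P_j\|_2^2$. Therefore $\|T_l(W)\|^2\le n^2s^l$.
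\end{proof}

\begin{remark}
The expression $\|\sum_aX_a\otimes\bar X_a\|^{1/2}$ is the norm of Pisier's operator Hilbert space \cite{Pis96}. The vectors $x,y$ in the proof of (e) are the matrix product trial states of \cite{Bax78}.
\end{remark}

\section{From multiplicative norms to additive measures}

Let $\nu$ be a norm on operators such that
\begin{equation}\label{equiv}
d^{-1}\|W\|\le\nu(W)\le d\|W\|.
\end{equation}
Let $\mathbb S=\{z:0\le\re z\le1\}$. A \emph{strip function} is a bounded continuous matrix-valued function on $\mathbb S$ that is analytic in the interior. A strip function $g$ is \emph{admissible} if
\begin{equation}
\|g(it)\|\le1,\qquad\nu(g(1+it))\le1\qquad(t\in\mathbb R).
\end{equation}
The three-line theorem then gives $\|g(z)\|\le d^{\re z}$. An admissible $g$ is a \emph{witness} if it extends analytically to a neighborhood of $0$ and $g(0)=1$. In that case the bounds on $g$ force $g'(0)$ to be Hermitian and at most $\log d$. For a state $\rho$ and $0<\theta<1$, define
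\begin{equation}
L_\nu(\rho)=\sup_{g\text{ witness}}\tr(\rho g'(0)),\qquad N_{\nu,\theta}(\rho)=\sup_{g\text{ admissible}}|\tr(\rho g(\theta))|.
\end{equation}
If $\nu(1)=1$, the constant $g=1$ shows that $L_\nu\ge0$ and $N_{\nu,\theta}\ge1$.

We use three standard facts. The function $w(z)=\tan(\pi z/2)$ maps the open strip conformally onto the right half-plane, and the first two facts are the half-plane statements transported by $w$.

(i) \emph{Pick's inequality.} If $\Phi$ is analytic on the open strip and $\re\Phi\ge0$, then the matrix-valued kernel $(\Phi(z)+\Phi(z')^\dag)/(w(z)+\overline{w(z')})$ is positive semidefinite.

(ii) \emph{Harnack's inequality.} If $\varphi$ is a scalar analytic function on the open strip with $|\varphi|\le1$, then $(1-\re\varphi(x))/w(x)$ is non-increasing for $0<x<1$.

(iii) \emph{Duality for complex interpolation} \cite[section 4.5]{BL76}. For every $c>N_{\nu,\theta}(\rho)$ there is a strip function $f$ with $f(\theta)=\rho$, $\|f(it)\|_1\le c$ and $\nu^*(f(1+it))\le c$.

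\begin{lemma}[convergence, continuity and additivity]\label{interp}
Suppose that $\nu$ satisfies (\ref{equiv}) and $\nu(1)=1$, and let $0<\theta\le1/16$.

(a) $L_\nu(\rho)\le\theta^{-1}\log N_{\nu,\theta}(\rho)\le L_\nu(\rho)+11d^4\theta^{1/4}$.

(b) $|L_\nu(\rho)-L_\nu(\sigma)|\le13\|\rho-\sigma\|_1^{1/2}\log d$.

(c) There is a strip function $f_\theta$ with $\|f_\theta(it)\|_1\le1$, $\nu^*(f_\theta(1+it))\le1$ and
\begin{equation}
f_\theta(\theta)=\exp\big(-\theta L_\nu(\rho)-12d^4\theta^{5/4}\big)\rho.
\end{equation}

(d) Suppose such norms are given on two systems and on their tensor product, and that both $\nu$ and $\nu^*$ are submultiplicative under tensor products. Then $L_\nu(\rho_{12})\ge L_\nu(\rho_1)+L_\nu(\rho_2)$, with equality if $\rho_{12}=\rho_1\otimes\rho_2$.
\end{lemma}

\begin{proof}
If $R=(1-h)^{-1}$, then
\begin{equation}\label{cayley}
2\re R-1=R(1-hh^\dag)R^\dag.
\end{equation}
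So $\|h\|\le1$ is equivalent to $\re R\ge1/2$. In (a) and (b) we modify $R$ in a way that preserves this condition. For admissible $g$ we always put $h(z)=d^{-3z}g(z)$, so that $\|h(z)\|\le d^{-2\re z}$.

(a) Vertical translates of a witness $g$ are admissible. The three-line theorem on $0\le\re z\le\theta$ therefore gives $|\tr(\rho g(x))|\le N_{\nu,\theta}(\rho)^{x/\theta}$. Differentiating at $x=0$ proves the first inequality.

For the second, let $g$ be admissible. We may assume that $r=\tr(\rho g(\theta))$ is real and at least $1$. We turn $g$ into a witness by giving $R=(1-h)^{-1}$ a pole at $0$. Put
\begin{equation}
\tau=\theta^{1/4},\quad w_0=w(\theta),\quad u=\re R-\tfrac12,\quad X=1-h(\theta),\quad Q=\frac{\re X}{w_0}=\frac{1-h(\theta)h(\theta)^\dag+XX^\dag}{2w_0}.
\end{equation}
Since $\pi\theta/2\le w_0\le2\theta$ and $\re X\ge1-4^{-\theta}\ge\theta$, we have $Q\ge1/2$.

Fix $z$ with $\tau\le\re z<1$, and evaluate $w,h,R,u$ at $z$. Apply (i) to $R-1/2$ at the points $z,\theta$, and conjugate the resulting block matrix by $1\oplus X$. The lower right block is then at most $Q$ by (\ref{cayley}). With $\Delta=RhX^\dag$, the off-diagonal block is $(1+\Delta)/(w+w_0)$. The Schur complement gives
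\begin{equation}\label{one}
(1+\Delta)Q^{-1}(1+\Delta)^\dag\le\frac{|w+w_0|^2}{\re w}\,u.
\end{equation}
Moreover $X^\dag Q^{-1}X\le2w_0$, and $1-hh^\dag\ge1-16^{-\tau}\ge\tau$. By (\ref{cayley}),
\begin{equation}\label{two}
\Delta Q^{-1}\Delta^\dag\le2w_0RR^\dag\le8\tau^3u.
\end{equation}
Now $Q^{-1}$ is at most $1+\tau$ times the left side of (\ref{one}) plus $1+1/\tau$ times the left side of (\ref{two}). Also $|w|^2/\re w\ge|w|\ge\tau$, because $|\tan(x+iy)|$ lies between $|\tan x|$ and $1$. Hence
\begin{equation}
Q^{-1}\le\big[(1+\tau)(1+2\tau^3)^2+16\tau\big]\frac{|w|^2}{\re w}\,u\le(1+20\tau)\frac{|w|^2}{\re w}\,u.
\end{equation}
Let $P=Q^{-1}/(1+20\tau)$, so that $0<P\le2$. We have shown that $u(z)\ge P\re\cot(\pi z/2)$ for $\tau\le\re z<1$, and this extends to $\re z=1$ by continuity.

With $\zeta=\tau+(1-\tau)z$, define
\begin{equation}
\tilde R(z)=R(\zeta)-P\cot(\pi\zeta/2)+P\cot(\pi z/2),\qquad\tilde h=1-\tilde R^{-1}.
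\end{equation}
Then $\re\tilde R\ge1/2$ on $\mathbb S\setminus\{0\}$, so $\|\tilde h\|\le1$. At $0$, the function $\tilde R$ has a simple pole with invertible residue $2P/\pi$. Thus $\tilde h$ is analytic there, with $\tilde h(0)=1$ and $\tilde h'(0)=-\pi P^{-1}/2$. For $z=1+it$,
\begin{equation}
\|\tilde R(z)-R(\zeta)\|\le2\,|\tanh(\pi t/2)-\tanh((1-\tau)\pi t/2)|\le2\tau.
\end{equation}
Both inverses have norm at most $2$, so $\|\tilde h(z)-h(\zeta)\|\le8\tau$ and $\nu(\tilde h(z))\le d^{-3}(1+8d^4\tau)$. Therefore $d^{3z}e^{-8d^4\tau z}\tilde h(z)$ is a witness. Finally,
\begin{equation}
\frac\pi2\tr(\rho Q)\le\frac{1-d^{-3\theta}r}\theta\le3\log d-\frac{\log r}\theta.
\end{equation}
This witness gives $L_\nu(\rho)\ge\theta^{-1}\log r-8d^4\tau-60\tau\log d\ge\theta^{-1}\log r-11d^4\tau$.

(b) Let $g$ be a witness with $H=g'(0)$, and assume without loss of generality that $\tr(\rho H)\ge0$. We remove the very negative part of $H$. Let $0<\eta\le1/2$ and $s(z)=d^{-3z}/(1+z)$, so that $|s|<1$ on $\mathbb S\setminus\{0\}$. For $\re z>0$, define $\tilde h$ by
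\begin{equation}\label{mix}
(1-\tilde h)^{-1}=(1-\eta)(1-h)^{-1}+\eta(1-s)^{-1}.
\end{equation}
By (\ref{cayley}), $\|\tilde h\|\le1$. Solving for $\tilde h$ gives
\begin{equation}\label{solved}
\tilde h=(1-\eta)h+\eta s+\eta(1-\eta)(s-h)^2\,[1-(1-\eta)s-\eta h]^{-1},
\end{equation}
which is continuous on $\mathbb S\setminus\{0\}$. Put $G=3\log d-H>0$ and $\lambda=3\log d+1$. By (\ref{mix}), $\tilde h$ is analytic at $0$, with $\tilde h(0)=1$ and
\begin{equation}
\tilde G:=-\tilde h'(0)=\big[(1-\eta)G^{-1}+\eta/\lambda\big]^{-1}.
\end{equation}
In particular $0\le\tilde G\le\lambda/\eta$ and $\tilde G\le(1+2\eta)G$.

On $\re z=1$ we have $\|h\|\le d^{-2}$ and $|s|\le d^{-3}/2$. The last term of (\ref{solved}) then has operator norm at most $3\eta d^{-4}$, so $\nu(\tilde h)\le d^{-3}(1+3\eta)$. Thus $d^{3z}e^{-3\eta z}\tilde h(z)$ is a witness. With $\delta=\|\rho-\sigma\|_1/2>0$, it gives
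\begin{equation}
L_\nu(\sigma)\ge3\log d-3\eta-\tr(\rho\tilde G)-\delta\lambda/\eta\ge\tr(\rho H)-3\lambda\eta-\delta\lambda/\eta.
\end{equation}
Choose $\eta=\sqrt\delta/2$ and use $\lambda\le5\log d$.

(c) By (a), we may take $c=\exp(\theta L_\nu(\rho)+12d^4\theta^{5/4})$ in (iii). Put $f_\theta=f/c$.

(d) The tensor product of two witnesses is a witness, which gives the inequality. For the converse, take $f_\theta^{(1)},f_\theta^{(2)}$ from (c). For every admissible $g$ on the joint system, $|\tr[(f_\theta^{(1)}\otimes f_\theta^{(2)})g]|\le1$ on both boundary lines, and hence at $\theta$. Thus $\theta^{-1}\log N_{\nu,\theta}(\rho_1\otimes\rho_2)\le L_\nu(\rho_1)+L_\nu(\rho_2)+o(1)$ as $\theta\to0$. Now use (a).
\end{proof}

In statements about algorithms, matrix entries are rational numbers with polynomially many bits, and $0<\epsilon<1$.

\begin{lemma}[reduction to convex optimization]\label{alg}
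If $\nu$ satisfies (\ref{equiv}) and $0<\theta\le1/2$, then $\theta^{-1}\log N_{\nu,\theta}(\rho)$ can be computed to additive error $\epsilon$ using $\mathrm{poly}(d,1/\theta,1/\epsilon)$ time and evaluations of $\nu$.
\end{lemma}

\begin{proof}
Let $\delta>0$ be small and let $g$ be admissible. The function
\begin{equation}
g_1(z)=\sum_{j\in\mathbb Z}g(z+2\pi ij/\delta)\,e^{\delta(z+2\pi ij/\delta-\theta)^2}
\end{equation}
is periodic. It obeys both boundary bounds up to a factor $1+O(\delta)$, and $\|g_1(\theta)-g(\theta)\|=O(d\delta)$. Expand $g_1(z)=\sum_jc_je^{j\delta z}$. The boundary bounds give $\|c_j\|=O(1)$ and $\|c_j\|e^{j\delta}=O(d)$.

The Fej\'er mean $\sum_{|j|<J}(1-|j|/J)c_je^{j\delta z}$ is an average of vertical translates of $g_1$, so it obeys the same boundary bounds. At $\theta$ it differs from $g_1$ by $O(d)\sum_j(|j|/J)e^{-|j|\delta\theta}$. This is $O(d\delta)$ for $J=\lceil\delta^{-3}\theta^{-2}\rceil$.

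By Bernstein's inequality, the maximum norm of a trigonometric polynomial of degree less than $J$ is determined up to a factor $1+O(\delta)$ by $\lceil J/\delta\rceil$ equally spaced points in a period. So, up to $O(d\delta)$, the number $N_{\nu,\theta}(\rho)$ is the maximum of $\re\tr(\rho p(\theta))$ over all $p(z)=\sum_{|j|<J}p_je^{j\delta z}$ that obey the two boundary bounds at these points.

Use the variables $p_j$ for $j\le0$ and $p_je^{j\delta}$ for $j>0$. They are Fourier coefficients of the boundary values. The feasible set is therefore convex and lies between two balls about the origin, of inverse-polynomial and polynomial radius. The ellipsoid method with a weak membership oracle \cite[section 4.3]{GLS88} solves the problem in polynomial time. Since $d^{-z}\cdot1$ is admissible, $N_{\nu,\theta}\ge1/d$. It suffices to take $\delta$ to be a small constant times $\epsilon\theta/d^2$.
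\end{proof}

Besides $\mu$, we need as a tool the norm $\gamma(W)=\|W^\Gamma\|=\|W^\sharp\|$, where $\Gamma$ is the partial transpose on either party. It satisfies (\ref{equiv}), because $\Gamma$ preserves $\|\cdot\|_2$. Also $\gamma(1)=1$, and both $\gamma$ and $\gamma^*(X)=\|X^\Gamma\|_1$ are multiplicative. So lemma \ref{interp} applies to $\gamma$ as well as to $\mu$. A channel $\Lambda$ is called PPT if $\Gamma\circ\Lambda\circ\Gamma$ is a channel \cite{Rai01}; local channels are examples.

\begin{lemma}[the partial-transpose norm]\label{pt}
(a) $L_\gamma$ does not increase under PPT channels. In particular, it is invariant under local isometries.

(b) $L_\gamma(\rho_{AA'|C})\ge L_\gamma(\rho_{A|A'C})+S(\rho_C)-S(\rho_{A'C})$. In particular, $L_\gamma(\rho_{A'C})\ge S(\rho_C)-S(\rho_{A'C})$.

(c) $L_\gamma\le2L_\mu$.
\end{lemma}

\begin{proof}
(a) The adjoint of a PPT channel is unital and contracts both $\|\cdot\|$ and $\gamma$. It therefore maps witnesses to witnesses.

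(b) This is the inequality suggested by quantum state merging \cite{HOW07}. By continuity, assume $\rho>0$. Let $g$ be a witness for $A|A'C$. We claim that $KgK'$ is a witness for $AA'|C$, where
\begin{equation}
K(z)=\rho_C^{-z/2}\rho_{A'C}^{z/2},\qquad K'(z)=\rho_{A'C}^{z/2}\rho_C^{-z/2}.
\end{equation}
Only the line $\re z=1$ needs checking. There $(KgK')^{T_A}=\sum_{a,a'}|a\rangle\langle a'|_{A'}\otimes P_aQ_{a'}$, with $P_a=\langle a|_{A'}K$ and $Q_a=g^{T_A}K'|a\rangle_{A'}$. These satisfy
\begin{equation}
\sum_aP_aP_a^\dag=\tr_{A'}(KK^\dag)=1,\qquad\sum_aQ_a^\dag Q_a\le\tr_{A'}(K'^\dag K')=1.
\end{equation}
After transposing $A'$ too, the matrix element between unit vectors $\sum_a|a\rangle u_a$ and $\sum_a|a\rangle v_a$ is $\sum_{a,a'}\langle P_a^\dag u_{a'}|Q_{a'}v_a\rangle$. Its modulus is at most $1$ by the Cauchy--Schwarz inequality. This proves the claim, and the derivative at $0$ gives (b).

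(c) Let $g$ be a witness for $\gamma$. Since $T$ is antilinear in its even arguments,
\begin{equation}
\Phi(z)=T\big(g(z),g(1-\bar z),\ldots,g(z),g(1-\bar z)\big)
\end{equation}
is a strip function. The operator $\Phi(it)$ is the partial trace over $B$ of a product of the contractions $g(it)$ and $g(1+it)^\sharp$. The same holds for the entrywise conjugate of $\Phi(1+it)$, with the sites in reverse order. Hence $\|\Phi\|\le n$ on $\mathbb S$. As $\Phi(1/2+it)=T_l(g(1/2+it))$, we get $\mu(g(1/2+it))\le1$. So $g(z/2)$ is a witness for $\mu$.
\end{proof}

\section{Quasi-polynomial-time computability of a faithful entanglement measure}

Recall that $E_{sq}(\rho_{AB})=\frac12\inf I(A;B|E)$. The infimum runs over extensions $\rho_{ABE}$, and $I(A;B|E)=S(\rho_{AE})+S(\rho_{BE})-S(\rho_E)-S(\rho_{ABE})$. A one-way LOCC measurement $\mathcal M$ consists of a finite POVM $\{M_i\}$ on $A$ followed by a finite POVM $\{N_{j|i}\}$ on $B$. We write $\mathcal M(X)$ for the vector with entries $\tr(X\,M_i\otimes N_{j|i})$, and $\|X\|_\to=\sup_{\mathcal M}\|\mathcal M(X)\|_1$. Define the chessboard entanglement by
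\begin{equation}
E_{ch}(\rho_{AB})=2L_\mu(\rho_{AB}).
\end{equation}

\begin{theorem}[a computable analog of squashed entanglement]\label{ent}
For finite-dimensional bipartite states:

(a) $S(\rho_B)-S(\rho_{AB})\le E_{ch}(\rho_{AB})\le E_{sq}(\rho_{AB})$. In particular, $E_{ch}$ is the entanglement entropy on pure states.

(b) $E_{ch}$ is convex and does not increase on average under LOCC.

(c) $E_{ch}(\rho_{AA'|BB'})\ge E_{ch}(\rho_{AB})+E_{ch}(\rho_{A'B'})$, with equality for $\rho_{AB}\otimes\rho_{A'B'}$.

(d) $E_{ch}(\rho_{A|BC})\ge E_{ch}(\rho_{AB})+E_{ch}(\rho_{AC})$.

(e) $|E_{ch}(\rho)-E_{ch}(\sigma)|\le26\|\rho-\sigma\|_1^{1/2}\log d$.

(f) $E_{ch}$ vanishes exactly on separable states, and
\begin{equation}\label{faith}
E_{ch}(\rho)\ge\sup_{\mathcal M}\min_{\sigma\in\mathcal S}S(\mathcal M(\rho)\|\mathcal M(\sigma))\ge\frac12\min_{\sigma\in\mathcal S}\|\rho-\sigma\|_\to^2.
\end{equation}

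(g) $E_{ch}$ can be computed to additive error $\epsilon$ in time $\mathrm{poly}(mn/\epsilon)\exp(O(\log m\log n/\epsilon))$. For some $\epsilon=1/\mathrm{poly}(m,n)$, computing it is NP-hard.
\end{theorem}

\begin{proof}
(a) The lower bound is lemma \ref{pt}(b,c). For the upper bound, let $|\psi\rangle_{ABEF}$ purify an extension, and let $g$ be a witness. Taking matrix powers on supports, put
\begin{equation}
X(z)=\rho_{AE}^{z/4}\rho_E^{-z/4},\qquad Y(z)=\rho_F^{-z/4}\rho_{AF}^{z/4},\qquad\varphi(z)=\langle\psi|X(z)g(z)Y(z)|\psi\rangle.
\end{equation}
Then $\varphi(0)=1$, $|\varphi(it)|\le1$, and $\varphi'(0)=\tr(\rho g'(0))-I(A;B|E)/4$. It suffices to show that $|\varphi(1+it)|\le1$, for then $|\varphi|\le1$ on $\mathbb S$ and $\varphi'(0)\le0$.

At $z=1+it$ we have $XgY=\sum_{a,a'}X_a\otimes g_{aa'}\otimes Y_{a'}$, where $X_a=X|a\rangle$ maps $E$ to $AE$ and $Y_a=\langle a|Y$ maps $AF$ to $F$. The number $\|\sum_aX_a\otimes\bar X_a\|$ is the norm of the map $O_E\mapsto XOX^\dag$ with respect to $\|\cdot\|_2$. Imaginary powers are contractions, so this number is at most $1$ provided that
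\begin{equation}
\big\|\rho_{AE}^{y/2}\rho_E^{-y/2}\,O\,\rho_E^{-(1-y)/2}\rho_{AE}^{(1-y)/2}\big\|_2\le\|O\|_2
\end{equation}
at $y=1/2$. The inequality holds for $\re y\in\{0,1\}$ because $\tr_A\rho_{AE}=\rho_E$. It therefore holds at $y=1/2$ by the three-line theorem. The same argument applies to $Y_a^\dag$. Lemma \ref{norm}(e) now gives $\|XgY\|\le1$.

(b) A supremum of linear functions is convex. Let $\{\Lambda_i\}$ be an instrument of one party, producing $\rho_i$ with probability $p_i$. If the $g_i$ are witnesses, then $g=\sum_i\Lambda_i^\dag(g_i)$ is a witness by lemma \ref{norm}(c). It satisfies $\tr(\rho g'(0))=\sum_ip_i\tr(\rho_ig_i'(0))$. Hence $\sum_ip_iE_{ch}(\rho_i)\le E_{ch}(\rho)$, and we iterate over the rounds of the protocol.

(c), (e) These follow from lemma \ref{interp}(b,d) and lemma \ref{norm}(a,b).

(d) By lemma \ref{norm}(d), the product $g_{AB}\,g_{AC}$ of two witnesses is a witness for $A|BC$. Its derivative at $0$ is the sum of the two derivatives.

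(f) Separable states have $0\le E_{ch}\le E_{sq}=0$. Fix $\mathcal M$ and positive numbers $x_{ij}$. Let $O_i=\sum_jx_{ij}N_{j|i}$ and $s=\max_{\sigma\in\mathcal S}\sum_{i,j}\mathcal M(\sigma)_{ij}x_{ij}$. The function
\begin{equation}
g(z)=s^{-z/2}\sum_iM_i\otimes O_i^{z/2}
\end{equation}
is a witness. Indeed, $g(it)$ is the image of a unitary under a unital completely positive map, and $\mu(g(1+it))\le1$ by lemma \ref{norm}(f). Operator concavity of the logarithm and $\log s\le s-1$ give
\begin{equation}
E_{ch}(\rho)\ge\sum_i\tr(\rho\,M_i\otimes\log O_i)-\log s\ge\min_{\sigma\in\mathcal S}\Big[1+\sum_{i,j}\big(\mathcal M(\rho)_{ij}\log x_{ij}-\mathcal M(\sigma)_{ij}x_{ij}\big)\Big].
\end{equation}
The bracket is concave in $x$ and affine in $\sigma$, and its supremum over $x$ is $S(\mathcal M(\rho)\|\mathcal M(\sigma))$. The minimax theorem gives the first inequality in (\ref{faith}).

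The operators $\sum y_{ij}M_i\otimes N_{j|i}$ with $-1\le y_{ij}\le1$, taken over all $\mathcal M$, form a convex set. A second use of the minimax theorem gives $\sup_{\mathcal M}\min_\sigma\|\mathcal M(\rho-\sigma)\|_1=\min_\sigma\|\rho-\sigma\|_\to$. Pinsker's inequality completes (\ref{faith}). Finally, $\|X\|_\to\ge\|X\|_2/\sqrt{153}$ for traceless Hermitian $X$ \cite{MWW09}, so
\begin{equation}\label{frob}
E_{ch}(\rho)\ge\min_{\sigma\in\mathcal S}\|\rho-\sigma\|_2^2/306.
\end{equation}

(g) Take $\theta=(\epsilon/(88d^4))^4$, and let $k$ be the least even integer with $k\ge8\epsilon^{-1}\log d$. A function admissible for $\mu_k$ is admissible for $\mu$. Conversely, if $g$ is admissible for $\mu$, then $d^{-z/k}g$ is admissible for $\mu_k$ by lemma \ref{norm}(a). With lemma \ref{interp}(a), this gives
\begin{equation}
\big|L_\mu(\rho)-\theta^{-1}\log N_{\mu_k,\theta}(\rho)\big|\le\epsilon/8.
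\end{equation}
Apply lemma \ref{alg} to $\mu_k$. We may assume $m\le n$. One evaluation of $\mu_k$ needs only the matrix $T_k(W)$ of size $m^k$ and the trace of $(T_kT_k^\dag)^{k/2}$. It takes time $m^{O(k)}\mathrm{poly}(mn/\epsilon)$, and $k\log m=O(\log m\log n/\epsilon)$.

It is NP-hard to distinguish separable states from states at inverse-polynomial Frobenius distance from $\mathcal S$ (\cite{Gha10}; see \cite[lemma 2]{Hua14}). Hardness then follows from (\ref{frob}), exactly as in \cite{Hua14}.
\end{proof}

\begin{remark}
Taking $k=O(1/\epsilon)$ instead gives error $\epsilon\log d$ in time $d^{O(1/\epsilon)}$. Parts (f) and (g) recover the running time of the separability test of \cite{BCY11}. Parts (a) and (f) give $E_{sq}(\rho)\ge\frac12\min_\sigma\|\rho-\sigma\|_\to^2$, where Li and Winter \cite{LW14} have the constant $1/4$.
\end{remark}

\section{Polynomial-time computability of a faithful measure of quantum discord}

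A state is quantum-classical if $\rho_{AB}=\sum_ip_i\rho_i^A\otimes|e_i\rangle\langle e_i|$ for an orthonormal basis $\{|e_i\rangle\}$ of $B$. These are the states whose discord $D(\rho_{AB}|B)$, defined with POVMs on $B$, is zero. Let $C$ purify $\rho_{AB}$. The Koashi--Winter relation \cite{KW04} and its regularization read
\begin{align}
D(\rho_{AB}|B)&=E_F(\rho_{AC})+S(\rho_B)-S(\rho_{AB}),\\
D^\infty(\rho_{AB}|B)&=E_C(\rho_{AC})+S(\rho_B)-S(\rho_{AB}),\label{KW}
\end{align}
where $E_F$ is the entanglement of formation and $E_C$ the entanglement cost. In \cite{Hua14} these relations carry hardness from entanglement to discord. We use the same expression to carry an algorithm, and define
\begin{equation}
D_\gamma(\rho_{AB}|B)=L_\gamma(\rho_{AC})+S(\rho_B)-S(\rho_{AB}).
\end{equation}
By lemma \ref{pt}(a), this does not depend on the purification. Although $L_\gamma$ vanishes on every PPT state, $D_\gamma$ turns out to be faithful.

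\begin{theorem}[an efficiently computable additive discord]\label{disc}
For finite-dimensional bipartite states:

(a) $0\le D_\gamma\le D^\infty\le D$, and $D_\gamma$ is the entanglement entropy on pure states.

(b) $D_\gamma$ is additive on tensor products, invariant under local isometries, and non-increasing under channels on $A$.

(c) $|D_\gamma(\rho|B)-D_\gamma(\sigma|B)|=O(\|\rho-\sigma\|_1^{1/4}\log d)$.

(d) $D_\gamma$ can be computed to additive error $\epsilon$ in time $\mathrm{poly}(mn/\epsilon)$.

(e) $D_\gamma(\rho_{AB}|B)=0$ if and only if $\rho_{AB}$ is quantum-classical.
\end{theorem}

\begin{proof}
(a) Lemma \ref{pt}(b) gives $L_\gamma(\rho_{AC})\ge S(\rho_C)-S(\rho_{AC})=S(\rho_{AB})-S(\rho_B)$. In the other direction, $L_\gamma\le E_{ch}\le E_{sq}\le E_C\le E_F$, where $E_{sq}\le E_C$ is from \cite{CW04}. For a pure state, $C$ is trivial and $L_\gamma(\rho_{AC})=0$.

(b) Additivity and invariance follow from lemmas \ref{interp}(d) and \ref{pt}(a). It remains to consider discarding a subsystem $A'$. If $C$ purifies $\rho_{AA'B}$, then by lemma \ref{pt}(b),
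\begin{equation}
D_\gamma(\rho_{AA'B}|B)-D_\gamma(\rho_{AB}|B)=L_\gamma(\rho_{AA'|C})-L_\gamma(\rho_{A|A'C})-S(\rho_C)+S(\rho_{A'C})\ge0.
\end{equation}

(c) By Uhlmann's theorem, $\rho$ and $\sigma$ have purifications with $\dim C=mn$ whose difference has trace norm at most $2\|\rho-\sigma\|_1^{1/2}$. Use lemma \ref{interp}(b) and Fannes' inequality.

(d) Compute a purification to sufficient precision, and apply lemmas \ref{interp}(a,b) and \ref{alg} to $\gamma$.

(e) One direction follows from $D_\gamma\le D$. For the other, suppose that $D_\gamma(\rho_{AB}|B)=0$. Then
\begin{equation}
L_\gamma(\rho_{AC})=I:=S(\rho_{AB})-S(\rho_B).
\end{equation}
We write down an admissible function attaining $I$ to first order, and show that its optimality forces the blocks of $\rho_{AB}$ to commute.

\emph{Step 1: an admissible function.} Restrict $B$ to the support of $\rho_B$. Put $\sigma=\bar\rho_{AB}$ and $\beta=\sigma_B>0$. Let $A_1,A_2$ be copies of $A$, let $U$ swap them, and let $\sigma_j$ denote $\sigma$ acting on $A_jB$. Powers are again taken on supports. Define maps from $B$ to $A_1A_2B$ by
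\begin{equation}
\Omega=\sum_a|aa\rangle\otimes1_B,\qquad V=\sigma_2^{1/2}\Omega\beta^{-1/2}.
\end{equation}
Since $\Omega^\dag\sigma_2\Omega=\beta$, the map $V$ is an isometry. For the canonical purification of $\rho_{AB}$, the state $\rho_{AC}$ is
\begin{equation}
\omega=\sigma_2^{1/2}\Omega\Omega^\dag\sigma_2^{1/2}=V\beta V^\dag
\end{equation}
across the cut $A_1|A_2B$. Let $\Gamma$ act on $A_1$, so that $(\Omega p\Omega^\dag)^\Gamma=Up$ for any operator $p$ on $B$. Put
\begin{equation}
g(z)=\sigma_2^{-z/2}V\beta^zV^\dag\sigma_2^{-z/2},\qquad\text{so that}\qquad g(z)^\Gamma=\sigma_2^{(1-z)/2}\beta^{z-1}\sigma_1^{(1-z)/2}U.
\end{equation}
These two formulas show that $g$ is admissible for $\gamma$. Moreover,
\begin{equation}
\tr(\omega g(\theta))=\tr\big[(\tr_A\sigma^{1-\theta/2})^2\beta^{\theta-1}\big]=1+\theta I+O(\theta^2).
\end{equation}

\emph{Step 2: a dual optimizer.} Take the functions $f_\theta$ of lemma \ref{interp}(c) for $\omega$. They satisfy $f_\theta(\theta)=(1-\theta I+o(\theta))\omega$. With $d'=\max\{2,m^2n\}$, the three-line theorem gives
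\begin{equation}
\|f_\theta(z)\|_1\le d'^{\,\re z},\qquad\|f_\theta(z)^\Gamma\|_1\le d'^{\,1-\re z}.
\end{equation}
By Montel's theorem, $f_\theta$ converges on the open strip along a sequence $\theta\to0$. The limit $f$ is analytic and obeys the same bounds. Its boundary values exist for almost every $t$, with $\|f(it)\|_1\le1$ and $\|f(1+it)^\Gamma\|_1\le1$.

The function $\tr(f_\theta g)$ has modulus at most $1$ on $\mathbb S$ and equals $1+o(\theta)$ at $\theta$. By Harnack's inequality (ii), its limit has real part $1$ on $(0,1)$. Hence
\begin{equation}\label{slack}
\tr(f(z)g(z))=\tr(f(z)^\Gamma g(z)^\Gamma)=1\quad\text{for all }z.
\end{equation}

\emph{Step 3: the form of $f$.} The singular value decomposition gives the equality case of H\"older's inequality:
\begin{equation}\label{holder}
\|G\|\le1,\ \|X\|_1\le1,\ \tr(GX)=1\quad\Longrightarrow\quad GX\ge0,\ X=G^\dag GX=XGG^\dag.
\end{equation}
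Define the bounded analytic function $c(z)=\beta^{z/2}V^\dag\sigma_2^{-z/2}f(z)\sigma_2^{-z/2}V\beta^{z/2}$. Apply (\ref{slack}) and (\ref{holder}) to the partial isometry $g(it)$. For almost every $z=it$, this gives $c(z)\ge0$ and
\begin{equation}\label{form}
f(z)=\sigma_2^{z/2}V\beta^{-z/2}c(z)\beta^{-z/2}V^\dag\sigma_2^{z/2}.
\end{equation}
A bounded analytic function is determined by its boundary values on a set of positive measure, so (\ref{form}) holds throughout the strip.

Put $p(z)=\beta^{-(1+z)/2}c(z)\beta^{-(1+z)/2}$. Then $f^\Gamma=U\sigma_1^{(1+z)/2}p\,\sigma_2^{(1+z)/2}$. At $z=1+it$,
\begin{equation}
g^\Gamma f^\Gamma=\sigma_2^{-it/2}M_t\,\sigma_2^{it/2},\qquad M_t:=\beta^{it}\sigma_1p(1+it)\sigma_2,\qquad\|M_t\|_1=\|f^\Gamma\|_1\le1.
\end{equation}
If $\Pi$ is the support projector of $\sigma_2$, then $\tr(\Pi M_t)=1$ by (\ref{slack}). So (\ref{holder}) gives
\begin{equation}\label{pos}
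M_t=\Pi M_t\ge0\quad\text{for almost every }t.
\end{equation}
Tracing out $A_1A_2$ yields $\beta^{it/2}c(1+it)\beta^{-it/2}\ge0$. Thus $c$ is Hermitian almost everywhere on both boundary lines. For each vector $v$, the imaginary part of $\langle v|c(z)|v\rangle$ is then a bounded harmonic function with zero boundary values. Therefore $c$ is constant. In particular, $f$ is entire, and $f(0)=VcV^\dag\ge0$ has trace at most $1$.

\emph{Step 4: the constant is $\beta$.} For any $O\ge0$, the function $d'^{-z}\tr(f_\theta(z)e^{-zO})$ has modulus at most $1$ on $\mathbb S$. Apply (ii) to it and let $\theta\to0$. For $0<x<1$,
\begin{equation}
1-d'^{-x}\re\tr(f(x)e^{-xO})\le\frac2\pi\,w(x)\big(\log d'+I+\tr(\omega O)\big).
\end{equation}
As $x\to0$, the zeroth order gives $\tr f(0)=1$. The first order gives
\begin{equation}
\tr(f(0)O)\le\tr(\omega O)+I+\re\tr f'(0).
\end{equation}
Since $O$ can be scaled freely, $f(0)\le\omega$. The traces agree, so $f(0)=\omega$. Hence $c=\beta$ and $p(z)=\beta^{-z}$.

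\emph{Step 5: commutativity.} Let $s=\beta^{-1/2}\sigma\beta^{-1/2}=\sum_{a,a'}|a\rangle\langle a'|\otimes s_{aa'}$, and let $s_j$ denote $s$ acting on $A_jB$. We now have
\begin{equation}
M_t=\beta^{1/2}(\beta^{it}s_1\beta^{-it})\,s_2\,\beta^{1/2}.
\end{equation}
By (\ref{pos}) and continuity, $M_t$ is Hermitian for all $t$. So $\beta^{it}s_1\beta^{-it}$ commutes with $s_2$. Taking matrix elements on $A_1A_2$ gives
\begin{equation}
[\beta^{it}s_{aa'}\beta^{-it},s_{bb'}]=0\quad\text{for all }t,a,a',b,b'.
\end{equation}
The operators $\beta^{it}s_{aa'}\beta^{-it}$ therefore generate a commutative $*$-algebra that is invariant under conjugation by $\beta^{it}$. This conjugation permutes the finitely many minimal projections continuously in $t$, so it fixes them. Hence $\beta$ and all $s_{aa'}$ have a common orthonormal eigenbasis. Thus $\sigma$ is quantum-classical, and so is $\rho_{AB}=\bar\sigma$.
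\end{proof}

\begin{remark}
The proof of (e) uses compactness. Unlike theorem \ref{ent}(f), it gives no explicit lower bound in terms of a distance.
\end{remark}

\section{Applications}

An additive, asymptotically continuous LOCC monotone that equals the entanglement entropy on pure states lies between distillable entanglement $E_D$ and entanglement cost \cite{DHR02}. Hence
\begin{equation}
E_D\le E_{ch}\le E_{sq}\le E_C.
\end{equation}
So $E_{ch}$ is a computable bound on entanglement distillation that is never worse than squashed entanglement. It is also a computable additive lower bound on $E_{sq}$ and $E_C$ that is positive on every entangled state.

The one-way distillable common randomness of $\rho_{AB}$ equals $I(\rho_{AB})-D^\infty(\rho_{AB}|B)$, where $I(\rho_{AB})$ is the mutual information \cite{DW04}. By theorem \ref{disc}, $I(\rho_{AB})-D_\gamma(\rho_{AB}|B)$ is an additive upper bound on it that can be computed in polynomial time. This bound is strictly below the mutual information for every state with nonzero discord.

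Entanglement manipulation is irreversible under LOCC (see \cite{VWW04}), and for some states even under PPT channels \cite{WD17}. Theorem \ref{disc} decides the question for all maximally correlated states. Let $E_C^{PPT}$ and $E_D^{PPT}$ be the entanglement cost and distillable entanglement under PPT channels, with asymptotically vanishing error.

\begin{corollary}[irreversibility under PPT channels]\label{irr}
Let $B$ purify $\rho_{AC}$. Then $E_C^{PPT}(\rho_{AC})=S(\rho_C)-S(\rho_{AC})$ if and only if $\rho_{AB}$ is quantum-classical. In particular, a maximally correlated state $\rho_{AC}=\sum_{a,a'}\langle v_{a'}|v_a\rangle|aa\rangle\langle a'a'|$ satisfies $E_C^{PPT}=E_D^{PPT}$ if and only if any two of the vectors $v_a$ are parallel or orthogonal. In that case $E_C=E_D$ as well.
\end{corollary}

\begin{proof}
$L_\gamma$ is additive, asymptotically continuous and monotone under PPT channels. By lemma \ref{pt}(b,c) and theorem \ref{ent}(a), it equals $\log2$ on a Bell pair. Applying it to a dilution protocol gives $L_\gamma\le E_C^{PPT}\le E_C$. With (\ref{KW}), this reads
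\begin{equation}
D_\gamma(\rho_{AB}|B)\le E_C^{PPT}(\rho_{AC})-S(\rho_C)+S(\rho_{AC})\le D^\infty(\rho_{AB}|B).
\end{equation}
The first claim follows from theorem \ref{disc}(e).

For maximally correlated states, $E_D^{PPT}=E_D=S(\rho_C)-S(\rho_{AC})$ \cite{DW05,Rai01}. Here $\rho_{AB}=\sum_a|a\rangle\langle a|\otimes|v_a\rangle\langle v_a|$, which is quantum-classical exactly when the operators $|v_a\rangle\langle v_a|$ commute. In that case $D^\infty=0$, and (\ref{KW}) gives $E_C=E_D$.
\end{proof}

\section{Conclusion and outlook}

Faithfulness, additivity, monogamy and asymptotic continuity can be combined in an entanglement measure with a quasi-polynomial-time algorithm at constant error. For quantum discord, faithfulness, additivity and asymptotic continuity are compatible with a polynomial-time algorithm even at inverse-polynomial error. The hardness found in \cite{Hua14} is thus unavoidable for quantitatively faithful entanglement measures, whereas for discord it depends on the choice of measure.

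Several questions remain. Is squashed entanglement itself computable? Can $E_{ch}$ be computed to constant error in polynomial time, and is computing it to inverse-polynomial error in NP? Is there an explicit lower bound on $D_\gamma$ in terms of the distance to the quantum-classical states? Does either measure equal the optimal rate of a natural task? Finally, our polynomials have large degree, and a better discretization of the strip would be needed for numerical work.

\end{document}
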